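\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\S{\mathcal{S}}
\def\B{\mathcal{B}}
\def\D{\mathcal{D}}
\def\O{\mathcal{O}}
\def\Err{\mathcal{E}}
\newcommand{\rms}[1]{\|#1\|_{L^2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Convergence Proof for Non-Smooth Weakly-Convex\\ Finite-sum Coupled Compositional Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Zhu and Yang showed that their single-loop method SONX finds an $\epsilon$-stationary point of the Moreau envelope of a non-smooth weakly-convex finite-sum coupled compositional objective in $\O(nB_1^{-1}B_2^{-1/2}\epsilon^{-6})$ iterations. Here $n$ is the number of blocks and $B_1,B_2$ are the batch sizes. We give a short, self-contained proof for the same algorithm under the same assumptions. We translate each inner function by its current estimation error. The biased search direction is then an unbiased subgradient of the translated objective, and this objective is uniformly close to the true one. This removes the quadratic error terms, the separate proof of weak convexity and the tuning of the envelope parameter. The tracking bound for the inner estimator is proved in full from one orthogonality relation. The same argument gives the tri-level theorem of Hu, Zhu and Yang, and removes one of the three terms in its complexity.
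\end{abstract}

\section{Introduction}
Finite-sum coupled compositional optimization (FCCO) is the problem
\begin{equation}\label{eq:fcco}
\min_{\w\in\R^d}F(\w):=\frac1n\sum_{i\in\S}f_i(g_i(\w)),\qquad g_i(\w)=\E_{\xi\sim\D_i}[g_i(\w;\xi)]\in\R^{d_1},
\end{equation}
where $|\S|=n$. Its tri-level version (TCCO) is
\begin{equation}\label{eq:tcco}
\min_{\w\in\R^d}F(\w):=\frac1{n_1}\sum_{i\in\S_1}f_i\Big(\frac1{n_2}\sum_{j\in\S_2}g_i(h_{i,j}(\w))\Big),\qquad h_{i,j}(\w)=\E_{\xi\sim\D_{i,j}}[h_{i,j}(\w;\xi)],
\end{equation}
where $|\S_1|=n_1$, $|\S_2|=n_2$ and $g_i:\R^{d_2}\to\R^{d_1}$. Hu, Zhu and Yang~\cite{HZY} studied both problems for non-smooth weakly convex functions. Their main result \cite[Theorem 4.6]{HZY} is an $\O(\epsilon^{-6})$ complexity for the method SONX on~\eqref{eq:fcco}. They extend it to the method SONT on~\eqref{eq:tcco} in \cite[Theorem 4.7]{HZY}.

SONX keeps an estimate $u_i$ of each $g_i(\w)$. Its mean search direction $\frac1n\sum_i\partial g_i(\w)\partial f_i(u_i)$ can be far from $\partial F(\w)$ however accurate the estimates are, because $\partial f_i$ is discontinuous. The proof in~\cite{HZY} expands $f_i$ between $u_i$ and the value of $g_i$ at a proximal point. That displacement mixes the estimation error with the change in $\w$. The two must then be separated, and the error has to be followed in both its first and second powers.

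We keep them apart from the start, by working with the \emph{shifted objective}
\begin{equation}\label{eq:shift}
\widetilde F(\x):=\frac1n\sum_{i\in\S}f_i\big(u_i+g_i(\x)-g_i(\w)\big).
\end{equation}
The mean search direction is an exact subgradient of $\widetilde F$ at $\w$, whatever the $u_i$ are. The estimation error enters only through $\sup|\widetilde F-F|$, which is bounded using the Lipschitz constant of $f_i$.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item For FCCO, we prove the main theorem of~\cite{HZY} with an explicit constant, arbitrary initial estimates and the same dependence on $n,B_1,B_2,\epsilon$ (Theorem~\ref{thm:main}). The proof is in Section~\ref{sec:conv}. It quotes only the subgradient inequality and the gradient formula for the Moreau envelope. Table~\ref{tab} compares it with the earlier proof.
\item For TCCO, we shift at both levels. This recovers the tri-level theorem of~\cite{HZY} and slightly improves it (Theorem~\ref{thm:tri}).
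\end{itemize}

\begin{table}[t]
\centering\small
\caption{What the two proofs use. Here $\rho_F$ is the weak convexity constant of $F$, and $F_{1/\bar\rho}$ is its envelope.}\label{tab}
\begin{tabular}{lll}
\toprule
Step & Proof in~\cite{HZY} & This paper\\
\midrule
Bias of the direction & mixed expansion, Young's inequality & bound on $\sup|\widetilde F-F|$\\
Weak convexity of $F$ & separate composition result & zero-error case of the same lemma\\
Tracking errors carried & two (FCCO), four (TCCO) & one (FCCO), two (TCCO)\\
Proximal subproblem & strong convexity bound, tuned $\bar\rho$ & $F_{1/\bar\rho}\le F$, any $\bar\rho>\rho_F$\\
Estimator recursion & quoted from~\cite{MSVR} & proved, by one orthogonality\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}
{\bf Smooth FCCO.} Wang and Yang~\cite{SOX} tracked the inner values by moving averages. The MSVR estimator used in SONX is due to Jiang et al.~\cite{MSVR,MSVRj} and builds on STORM~\cite{STORM}. They also found its error recursion and the cancellation that fixes its correction weight. Their derivation treats sampled and unsampled blocks separately and splits the sampled error into four terms. Lemma~\ref{lem:track} obtains the same cancellation by a shorter calculation. It measures the estimate against the previous iterate, as is done for a single block in \cite[Lemma 4.1]{ZWZ}.

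\medskip\noindent
{\bf Non-smooth Weakly Convex Optimization.} Our descent step for the Moreau envelope is that of Davis and Drusvyatskiy~\cite{DD}. Zhu, G\"urb\"uzbalaban and Ruszczy\'nski~\cite{ZGR} combined it with a tracking bound for a single composition with a convex outer function. The proof in~\cite{HZY} has the same plan, and so does ours. What changes is how the two parts are joined. The inequality in Lemma~\ref{lem:shift} is the one that defines proximal $\varepsilon$-subgradients~\cite{BBST}. The closest precedent we know for~\eqref{eq:shift} is in stochastic prox-linear methods such as~\cite{ZX}. There an estimated linearization of a smooth inner map is placed inside a convex Lipschitz function. In~\eqref{eq:shift} nothing is linearized, and the algorithm never evaluates $\widetilde F$.

\medskip\noindent
{\bf Non-smooth FCCO.} Yang et al.~\cite{YLHLY} apply the technique of~\cite{HZY} to constrained problems. Chen et al.~\cite{CWYLY} reach a complexity of order $\epsilon^{-5}$ with other algorithms. They need smooth inner or convex outer functions and use different stationarity criteria, so their results do not contain the theorem considered here.

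\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\rms{X}=(\E\|X\|^2)^{1/2}$. Inequalities between vectors are coordinatewise. A function $\varphi:\R^k\to\R$ is \emph{$\rho$-weakly convex} when $\varphi+\frac\rho2\|\cdot\|^2$ is convex. Its subgradients at $x$ are the vectors $s$ with
\begin{equation}\label{eq:sub}
\varphi(y)\ge\varphi(x)+\langle s,y-x\rangle-\tfrac\rho2\|y-x\|^2\qquad\text{for all }y.
\end{equation}
See \cite[Lemma 2.1]{DD}. Conversely, if such an $s$ exists at every $x$, then $\varphi+\frac\rho2\|\cdot\|^2$ is a supremum of affine functions, so $\varphi$ is $\rho$-weakly convex. Letting $y\to x$ in~\eqref{eq:sub} along $s$ shows that $\|s\|\le C$ if $\varphi$ is $C$-Lipschitz. Doing so along the negative coordinate directions shows that $s\ge0$ if $\varphi$ is non-decreasing.

A vector-valued map $g$ is $\rho$-weakly convex if its components are, and $\partial g(x)$ denotes a matrix whose columns are subgradients of the components. For $s\ge0$, the vector $\partial g(x)s$ is a subgradient of $\langle s,g(\cdot)\rangle$. Hence $\|\partial g(x)s\|\le C\|s\|$ if $g$ is also $C$-Lipschitz.

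\begin{lemma}[{\cite{Moreau}, \cite[Lemma 2.2]{DD}}]\label{lem:moreau}
Let $\varphi$ be $\rho$-weakly convex and $\bar\rho>\rho$. The minimum in $\varphi_{1/\bar\rho}(x):=\min_y\{\varphi(y)+\frac{\bar\rho}2\|y-x\|^2\}$ is attained at a unique point $\hat x$, and $\nabla\varphi_{1/\bar\rho}(x)=\bar\rho(x-\hat x)$.
\end{lemma}

As in~\cite{HZY}, a method reaches an \emph{$\epsilon$-stationary point of the Moreau envelope} in $T$ iterations if
\begin{equation}\label{eq:goal}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F_{1/\bar\rho}(\w_t)\|^2\le\epsilon^2 .
\end{equation}
We keep the conventions used, in part tacitly, in that paper. The gap $\Delta:=F(\w_0)-\inf F$ is finite, and subgradients are selected measurably. Index batches are uniformly random subsets of the stated size. Data batches consist of i.i.d.\ samples, and a batch in place of $\xi$ denotes an average. All batches are independent. For the analysis, data batches are drawn for every block, sampled or not. We write $\E_t$ for expectation given everything drawn before iteration $t$. An iterate with index $-1$ equals the one with index $0$.

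\section{Algorithms and Convergence}
\subsection{Non-Smooth Weakly-Convex FCCO}
\begin{assumption}[{\cite[Assumption 4.1]{HZY}}]\label{ass:1}
Each $f_i$ is non-decreasing, $C_f$-Lipschitz and $\rho_f$-weakly convex. Each $g_i$ is $\rho_g$-weakly convex, and each $g_i(\cdot;\xi)$ is $C_g$-Lipschitz. The oracles $g_i(\w;\xi)$ and $\partial g_i(\w;\xi)$ are unbiased, with variance at most $\sigma^2$.
\end{assumption}

Put $\rho_F=\sqrt{d_1}\rho_gC_f+\rho_fC_g^2$ and $p=B_1/n$. For $0<\tau\le\frac12$, the MSVR weight is
\begin{equation}\label{eq:gamma}
\gamma=\gamma(p,\tau):=\frac{1-p}{p(1-\tau)}+1-\tau,\qquad\text{so that}\qquad \gamma+\tau=\frac{1-p\tau}{p(1-\tau)}\le\frac2p .
\end{equation}
SONX starts from any $\w_0$ and $u_{i,0}$. Iteration $t$ draws $\B_1^t\subset\S$ of size $B_1$ and data batches $\B_{2,i}^t$ of size $B_2$. With $\chi_{i,t}$ the indicator of $i\in\B_1^t$, it sets
\begin{align*}
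u_{i,t+1}&=u_{i,t}+\chi_{i,t}\Big[\tau\big(g_i(\w_t;\B_{2,i}^t)-u_{i,t}\big)+\gamma\big(g_i(\w_t;\B_{2,i}^t)-g_i(\w_{t-1};\B_{2,i}^t)\big)\Big],\\
\w_{t+1}&=\w_t-\eta G_t,\qquad G_t=\frac1{B_1}\sum_{i\in\B_1^t}\partial g_i(\w_t;\B_{2,i}^t)\,\partial f_i(u_{i,t}).
\end{align*}
Given the past and $\B_1^t$, each summand of $G_t$ has mean of norm at most $C_fC_g$ and variance at most $C_f^2\sigma^2$. Therefore
\begin{equation}\label{eq:mom}
\E_t[G_t]=\frac1n\sum_{i\in\S}\partial g_i(\w_t)\partial f_i(u_{i,t}),\qquad \E_t\|G_t\|^2\le M^2:=C_f^2(C_g^2+\sigma^2).
\end{equation}

\subsection{Non-Smooth Weakly-Convex TCCO}
This subsection is needed only for Theorem~\ref{thm:tri}.

\begin{assumption}\label{ass:2}
Each $f_i$ is as in Assumption~\ref{ass:1}. Each $g_i$ is $C_g$-Lipschitz and $\rho_g$-weakly convex. Each $h_{i,j}(\cdot;\xi)$ is $C_h$-Lipschitz, and $\|h_{i,j}(\w)\|\le\tilde C_h$. Either $h_{i,j}$ has an $L_h$-Lipschitz Jacobian, or $h_{i,j}$ is $L_h$-weakly convex and $g_i$ is non-decreasing. The oracles $h_{i,j}(\w;\xi)$ and $\partial h_{i,j}(\w;\xi)$ are unbiased, with variance at most $\sigma^2$.
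\end{assumption}

These conditions are implied by \cite[Assumption 4.3]{HZY}. For problem~\eqref{eq:tcco} put
\[
\rho'=\sqrt{d_2}L_hC_g+\rho_gC_h^2,\qquad \rho_F=\sqrt{d_1}\rho'C_f+\rho_fC_g^2C_h^2,\qquad p=\frac{B_1}{n_1},\qquad q=\frac{B_1B_2}{n_1n_2}.
\]
Let $\gamma_1=\gamma(q,\tau_1)$ and $\gamma_2=\gamma(p,\tau_2)$, and let $\Pi$ project onto the ball $\{\|v\|\le\tilde C_h\}$. SONT starts from any $\w_0$ and $u_{i,0}$, and takes $v_{i,j,0}$ to be an average of $B_3$ samples $h_{i,j}(\w_0;\xi)$. Iteration $t$ draws $\B_1^t\subset\S_1$, $\B_2^t\subset\S_2$ and data batches $\B_{3,i,j}^t$, of sizes $B_1,B_2,B_3$. Write $h^t_{i,j}=h_{i,j}(\cdot;\B^t_{3,i,j})$. For $i\in\B_1^t$ and $j\in\B_2^t$ it sets
\begin{align*}
v_{i,j,t+1}&=\Pi\big[(1-\tau_1)v_{i,j,t}+\tau_1h^t_{i,j}(\w_t)+\gamma_1\big(h^t_{i,j}(\w_t)-h^t_{i,j}(\w_{t-1})\big)\big],\\
u_{i,t+1}&=(1-\tau_2)u_{i,t}+\frac1{B_2}\sum_{j\in\B_2^t}\big[\tau_2g_i(v_{i,j,t})+\gamma_2\big(g_i(v_{i,j,t})-g_i(v_{i,j,t-1})\big)\big].
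\end{align*}
The other estimates are unchanged, and $\w_{t+1}=\w_t-\eta G_t$ with
\[
G_t=\frac1{B_1B_2}\sum_{i\in\B_1^t}\sum_{j\in\B_2^t}\partial h_{i,j}(\w_t;\B^t_{3,i,j})\,\partial g_i(v_{i,j,t})\,\partial f_i(u_{i,t}).
\]

\subsection{Convergence Analysis}\label{sec:conv}
The first lemma is deterministic and accounts for the bias of the search direction.

\begin{lemma}[Shift]\label{lem:shift}
Let Assumption~\ref{ass:1} hold. For any $\w$, any $u_i$ and any subgradients $s_i$ of $f_i$ at $u_i$, put
\[
\bar G=\frac1n\sum_{i\in\S}\partial g_i(\w)s_i,\qquad \Err=\frac{C_f}n\sum_{i\in\S}\|u_i-g_i(\w)\|.
\]
Then, for every $\x$,
\begin{equation}\label{eq:key}
F(\x)\ge F(\w)+\langle\bar G,\x-\w\rangle-\frac{\rho_F}2\|\x-\w\|^2-2\Err .
\end{equation}
In particular, taking $u_i=g_i(\w)$ shows that $F$ is $\rho_F$-weakly convex.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:sub} to $f_i$, and then to the components of $g_i$. Since $s_i\ge0$ and its entries sum to at most $\sqrt{d_1}C_f$,
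\begin{equation}\label{eq:chain}
\begin{aligned}
f_i\big(u_i+g_i(\x)-g_i(\w)\big)-f_i(u_i)&\ge\langle s_i,g_i(\x)-g_i(\w)\rangle-\tfrac12\rho_fC_g^2\|\x-\w\|^2\\
&\ge\langle\partial g_i(\w)s_i,\x-\w\rangle-\tfrac12\rho_F\|\x-\w\|^2 .
\end{aligned}
\end{equation}
Averaging over $i$ gives~\eqref{eq:key} for the function $\widetilde F$ of~\eqref{eq:shift}, without the term $2\Err$. Since $f_i$ is $C_f$-Lipschitz, $|\widetilde F-F|\le\Err$ at both $\x$ and $\w$.
\end{proof}

The second lemma concerns one estimate $u_t$ of a moving target $a_t$.

\begin{lemma}[Tracking]\label{lem:track}
Let $u_t$ and $a_t$ be determined before iteration $t$, and put $b_t=a_t-a_{t-1}$, with $a_{-1}=a_0$. Suppose that
\[
u_{t+1}=u_t+\chi_t\big[\tau(\hat a_t-u_t)+\gamma\hat b_t\big],\qquad 0<\tau\le\tfrac12,\quad\gamma=\gamma(p,\tau),
\]
where $\chi_t$ is a Bernoulli$(p)$ variable independent of the past and $(\hat a_t,\hat b_t)$ jointly, and
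\[
\E_t[\hat a_t]=a_t,\qquad \E_t[\hat b_t]=b_t,\qquad \rms{\hat a_t-a_t}\le\nu,\qquad \rms{\hat b_t}\le D.
\]
Then
\[
\rms{u_t-a_t}\le\Big(1-\frac{p\tau}2\Big)^t\rms{u_0-a_0}+\nu\sqrt\tau+\frac{4D}{p\sqrt\tau}.
\]
\end{lemma}

\begin{proof}
The error $e_t=u_t-a_{t-1}$ satisfies
\[
e_{t+1}=(1-\tau\chi_t)e_t+z_t,\qquad z_t:=\chi_t\big[\tau(\hat a_t-a_t)+\tau b_t+\gamma\hat b_t\big]-b_t .
\]
The two summands are orthogonal in $L^2$, because~\eqref{eq:gamma} gives
\[
\E_t[(1-\tau\chi_t)z_t]=\big[p(1-\tau)(\tau+\gamma)-(1-p\tau)\big]b_t=0 .
\]
Since $\E(1-\tau\chi_t)^2\le1-p\tau$, it follows that
\begin{equation}\label{eq:rec}
\rms{e_{t+1}}^2\le(1-p\tau)\rms{e_t}^2+\rms{z_t}^2 .
\end{equation}
By Jensen's inequality $\rms{b_t}\le D$. With $R=\nu\sqrt\tau+3D/(p\sqrt\tau)$ we therefore have
\begin{equation}\label{eq:z}
\rms{z_t}\le\sqrt p\,(\tau\nu+2D/p)+D\le\sqrt{p\tau}\,R .
\end{equation}
By induction, $\rms{e_t}^2\le(1-p\tau)^t\rms{e_0}^2+R^2$. Take square roots and use $u_t-a_t=e_t-b_t$.
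\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem 4.6]{HZY}}]\label{thm:main}
Let Assumption~\ref{ass:1} hold and let $\bar\rho>\rho_F$. Put $E_0=\frac1n\sum_i\|u_{i,0}-g_i(\w_0)\|$ and
\[
K=\frac{\bar\rho^2}{\bar\rho-\rho_F}\Big[\frac{2\Delta}{\bar\rho}+M^2+4C_f(2E_0+\sigma+4C_gM)\Big],\qquad \delta=\frac{\epsilon^2}K .
\]
Run SONX with $\tau=B_2\delta^2\le\frac12$, $\eta=\frac{B_1B_2^{1/2}}n\delta^2$ and $\gamma=\frac{n-B_1}{B_1(1-\tau)}+1-\tau$. Then~\eqref{eq:goal} holds for every
\[
T\ge\frac1{\eta\delta}=\frac{K^3n}{B_1B_2^{1/2}\epsilon^6}.
\]
\end{theorem}

\begin{proof}
Write $\Phi=F_{1/\bar\rho}$, and let $\hat\w_t$ attain the minimum defining $\Phi(\w_t)$. Using $\hat\w_t$ as a candidate for $\Phi(\w_{t+1})$ and applying~\eqref{eq:mom} gives
\[
\E_t[\Phi(\w_{t+1})]\le F(\hat\w_t)+\tfrac{\bar\rho}2\,\E_t\|\hat\w_t-\w_t+\eta G_t\|^2\le\Phi(\w_t)+\bar\rho\eta\langle\E_t[G_t],\hat\w_t-\w_t\rangle+\tfrac12\bar\rho\eta^2M^2 .
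\]
Let $\Err_t=\frac{C_f}n\sum_i\|u_{i,t}-g_i(\w_t)\|$. Since $F(\hat\w_t)+\frac{\bar\rho}2\|\hat\w_t-\w_t\|^2=\Phi(\w_t)\le F(\w_t)$, inequality~\eqref{eq:key} at $\x=\hat\w_t$ gives
\[
\langle\E_t[G_t],\hat\w_t-\w_t\rangle\le-\frac{\bar\rho-\rho_F}2\|\hat\w_t-\w_t\|^2+2\Err_t .
\]
Substitute this, take expectations and sum over $t$. By Lemma~\ref{lem:moreau} and $\inf F\le\Phi\le F$,
\begin{equation}\label{eq:descent}
\frac{\bar\rho-\rho_F}{\bar\rho^2}\cdot\frac1T\sum_{t<T}\E\|\nabla\Phi(\w_t)\|^2\le\frac{2\Delta}{\bar\rho\eta T}+\eta M^2+\frac4T\sum_{t<T}\E[\Err_t].
\end{equation}
Apply Lemma~\ref{lem:track} to block $i$ with $a_t=g_i(\w_t)$, $\hat a_t=g_i(\w_t;\B^t_{2,i})$ and $\hat b_t=\hat a_t-g_i(\w_{t-1};\B^t_{2,i})$. We may take $\nu=\sigma/\sqrt{B_2}$. Since $\|\hat b_t\|\le C_g\|\w_t-\w_{t-1}\|$, we may take $D=C_gM\eta$. Averaging over $i$ and $t$ gives
\begin{equation}\label{eq:avg}
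\frac1T\sum_{t<T}\E[\Err_t]\le C_f\Big(\frac{2E_0}{p\tau T}+\sigma\sqrt{\frac\tau{B_2}}+4C_gM\frac{\eta}{p\sqrt\tau}\Big).
\end{equation}
The parameters satisfy $\eta\le\frac\eta{p\sqrt\tau}=\sqrt{\tau/B_2}=\delta$ and $\frac1{p\tau T}\le\frac1{\eta T}\le\delta$. Hence \eqref{eq:descent} and~\eqref{eq:avg} bound the left side of~\eqref{eq:goal} by $K\delta=\epsilon^2$.
\end{proof}

\noindent{\bf Remark.} The statement in~\cite{HZY} is the case $\bar\rho=\rho_F+\rho_gC_f+2\rho_fC_g^2$. This value exceeds $\rho_F$ whenever it is positive, as it must be for $F_{1/\bar\rho}$ to be defined. Our $\tau$ and $\eta$ have the orders prescribed there. Inequalities \eqref{eq:descent} and~\eqref{eq:avg} hold for all $\eta>0$ and $0<\tau\le\frac12$, so other constant factors in these parameters only change the final constant.

\medskip
The tri-level result is proved in Appendix~\ref{app}.

\begin{theorem}[{cf.\ \cite[Theorems 4.7 and A.2]{HZY}}]\label{thm:tri}
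Let Assumption~\ref{ass:2} hold, let $\bar\rho>\rho_F$, and put $m=B_1n_2/n_1$. Choose $\beta$ with
\[
\min\{B_3,\sqrt m\}\le\beta\le\min\{B_3,\sqrt{mB_3}\},\qquad\text{and put}\qquad\kappa=\min\{\sqrt\beta,\sqrt m\}.
\]
There is a constant $K'$, depending only on $\bar\rho$, $\rho_F$, $\Delta$, the constants in Assumption~\ref{ass:2} and the average initial error of the $u_{i,0}$, with the following property. Let $\delta=\epsilon^2/K'$, and run SONT with $\tau_1=\beta\delta^2\le\frac12$, $\tau_2=B_2\delta^2\le\frac12$ and $\eta=q\kappa\delta^2$. Then~\eqref{eq:goal} holds for every
\[
T\ge\frac1{\eta\delta}=\frac{K'^3}\kappa\cdot\frac{n_1n_2}{B_1B_2\,\epsilon^6}.
\]
\end{theorem}

\noindent{\bf Remark.} The smallest $\beta$ gives $1/\kappa=\max\{B_3^{-1/2},m^{-1/4},m^{-1/2}\}$. These are the parameters and the complexity of~\cite{HZY}. The largest $\beta$ gives $1/\kappa=\max\{B_3^{-1/2},m^{-1/2}\}$, which is strictly smaller when $1<m<B_3^2$.

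\section{Conclusions}
Each step of SONX or SONT is an unbiased stochastic subgradient step on a shifted objective. The usual envelope argument therefore applies with one extra term, the uniform distance between the shifted and true objectives. A single tracking lemma bounds that term. We have not addressed whether the rate $\epsilon^{-6}$ is optimal for these methods.

\appendix
\section{Proof of Theorem~\ref{thm:tri}}\label{app}
The symbol $\lesssim$ hides constants with the dependence allowed for $K'$.

\paragraph{The shifted objective.} For any $\w$, $u_i$ and $v_{i,j}$, define
\[
\tilde g_i(\x)=\frac1{n_2}\sum_{j}g_i\big(v_{i,j}+h_{i,j}(\x)-h_{i,j}(\w)\big),\qquad
\widetilde F(\x)=\frac1{n_1}\sum_if_i\big(u_i+\tilde g_i(\x)-\tilde g_i(\w)\big).
\]
Every column $s$ of $\partial g_i(v_{i,j})$ satisfies
\[
\langle s,h_{i,j}(\x)-h_{i,j}(\w)\rangle\ge\langle\partial h_{i,j}(\w)s,\x-\w\rangle-\tfrac12\sqrt{d_2}L_hC_g\|\x-\w\|^2 .
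\]
This is Taylor's bound when $h_{i,j}$ is smooth. Otherwise it follows from~\eqref{eq:sub} and $s\ge0$. Put $J_i=\frac1{n_2}\sum_j\partial h_{i,j}(\w)\partial g_i(v_{i,j})$. Applying~\eqref{eq:sub} to the components of $g_i$ gives, in every coordinate,
\[
\tilde g_i(\x)-\tilde g_i(\w)\ge J_i^\top(\x-\w)-\tfrac12\rho'\|\x-\w\|^2 .
\]
Also, $\tilde g_i$ is $C_gC_h$-Lipschitz. So~\eqref{eq:chain} holds with $(\tilde g_i,J_i,\rho',C_gC_h)$ in place of $(g_i,\partial g_i(\w),\rho_g,C_g)$. By Lipschitz continuity,
\[
|\widetilde F-F|\le\Err:=\frac{C_f}{n_1}\sum_i\Big(\Big\|u_i-\frac1{n_2}\sum_jg_i(v_{i,j})\Big\|+\frac{C_g}{n_2}\sum_j\|v_{i,j}-h_{i,j}(\w)\|\Big).
\]
This proves~\eqref{eq:key} with $\bar G=\frac1{n_1}\sum_iJ_i\,\partial f_i(u_i)$. Exact estimates give $\Err=0$, so $F$ is $\rho_F$-weakly convex.

At the iterates of SONT we have $\bar G=\E_t[G_t]$. The vector $s=\partial g_i(v_{i,j,t})\partial f_i(u_{i,t})$ has norm at most $C_fC_g$. Moreover $\|\partial h_{i,j}(\w_t)s\|\le C_h\|s\|$, because $h_{i,j}$ is smooth or $s\ge0$. Hence $\E_t\|G_t\|^2\le M^2:=C_f^2C_g^2(C_h^2+\sigma^2)$. The derivation of~\eqref{eq:descent} used nothing else, so~\eqref{eq:descent} holds with $\Err_t$ the value of $\Err$ at iteration $t$.

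\paragraph{Tracking $h_{i,j}$.} Fix $(i,j)$ and drop these indices. Put $\nu=\sigma/\sqrt{B_3}$ and $D=C_hM\eta$. The target $h(\w_t)$ lies in the ball, so projecting cannot increase $\|e_{t+1}\|$, and~\eqref{eq:rec} remains valid. Lemma~\ref{lem:track} with sampling probability $q$ thus gives
\begin{equation}\label{eq:v}
\rms{v_t-h(\w_t)}\le(1-q\tau_1/2)^t\nu+\nu\sqrt{\tau_1}+\frac{4D}{q\sqrt{\tau_1}} .
\end{equation}
The block moves with probability $q$. Since $\Pi$ is nonexpansive, it then moves by at most
\[
\tau_1\|h^t(\w_t)-v_t\|+\gamma_1\|h^t(\w_t)-h^t(\w_{t-1})\|+\|\Pi v_t-v_t\|.
\]
The last term is zero once the block has been updated, and is at most $\|v_0-h(\w_0)\|$ before that. Using~\eqref{eq:v} and $\gamma_1\le2/q$, we obtain
\begin{equation}\label{eq:move}
\rms{v_{t+1}-v_t}\le\sqrt q\,\big(3\tau_1\nu+6D/q+(1-q)^{t/2}\nu\big).
\end{equation}

\paragraph{Tracking the middle level.} Fix $i$ and put $\mu=p\tau_2$. The update of $u_{i,t}$ has the form in Lemma~\ref{lem:track}, with $a_t=\frac1{n_2}\sum_jg_i(v_{i,j,t})$. Here $\hat a_t$ and $\hat b_t$ are the averages over $j\in\B_2^t$ of $g_i(v_{i,j,t})$ and $g_i(v_{i,j,t})-g_i(v_{i,j,t-1})$. Each $v_{i,j,t}$ either has never been updated or lies in the ball. So $\E\|g_i(v_{i,j,t})-g_i(0)\|^2\le C_g^2(\tilde C_h^2+\sigma^2)$, and $\rms{\hat a_t-a_t}\lesssim B_2^{-1/2}$. By~\eqref{eq:move},
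\[
\rms{\hat b_t}\lesssim D'+c_t,\qquad D':=\sqrt q\Big(\frac{\tau_1}{\sqrt{B_3}}+\frac\eta q\Big),\qquad c_0:=0,\quad c_t^2:=q(1-q)^{t-1}\ \ (t\ge1).
\]
The transient $c_t$ is present only because $v_{i,j,0}$ is not projected. Put $R'=\sqrt{\tau_2/B_2}+D'/(p\sqrt{\tau_2})$. Estimate~\eqref{eq:z} becomes $\rms{z_t}^2\lesssim\mu R'^2+c_t^2/p$. Iterating~\eqref{eq:rec}, and using $u_{i,t}-a_t=e_t-b_t$ and $\mu\le\frac12$, gives
\begin{equation}\label{eq:u}
\rms{u_{i,t}-a_t}\lesssim(1-\mu/2)^t\rms{u_{i,0}-a_0}+R'+\sqrt{Y_t/p},\qquad Y_t:=\sum_{k=1}^t(1-\mu)^{t-k}c_k^2 .
\end{equation}
The average of $\rms{u_{i,0}-a_0}$ over $i$ is at most $C_g\sigma$ plus the average initial error $\frac1{n_1}\sum_i\|u_{i,0}-\frac1{n_2}\sum_jg_i(h_{i,j}(\w_0))\|$. Splitting the sum $Y_t$ at $\ell=\lfloor t/2\rfloor$ gives $Y_t\le(1-\mu)^\ell+\frac q\mu(1-q)^\ell$. Hence $\sum_{t\ge0}\sqrt{Y_t}\le4/\mu+4/\sqrt{q\mu}$.

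\paragraph{The parameters.} By \eqref{eq:descent}, \eqref{eq:v} and~\eqref{eq:u}, the left side of~\eqref{eq:goal} is
\[
\lesssim\frac1T\Big(\frac1\eta+\frac1{q\tau_1}+\frac1{\mu\sqrt p}+\frac1{\sqrt{pq\mu}}\Big)+\eta+\frac\eta{q\sqrt{\tau_1}}+\sqrt{\frac{\tau_1}{B_3}}+\sqrt{\frac{\tau_2}{B_2}}+\frac{D'}{p\sqrt{\tau_2}} .
\]
We have $m=pn_2$, $\mu=qn_2\delta^2$, $\delta\le1$ and $\kappa\le\min\{\sqrt{B_3},\sqrt m\}\le\beta$. So each of the four denominators in the parentheses is at least $\eta$, and the first term is at most $4\delta$. Each of the next four terms is at most $\delta$, because $\kappa^2\le\beta\le B_3$. The last term equals $\delta\,(\beta/\sqrt{mB_3}+\kappa/\sqrt m)\le2\delta$. The total is at most $10\delta$. Taking $K'$ to be ten times the hidden constant proves~\eqref{eq:goal}. \qed

\end{document}
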